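\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Maximal multistability in homogeneous network spreading\\ with polynomial activity feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Feedback between spreading and neuronal activity can stabilize several
levels of pathology at once. For homogeneous mean-field
susceptible--infected--susceptible dynamics on a regular graph, Alexandersen and
Bassett showed that polynomial couplings of degrees $m$ and $n$ allow at most
$mn+1$ endemic equilibria. Biological responses, however, usually change
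direction once or not at all. Here we ask how much multistability such responses
can produce, and we determine the exact maximum in this model for all degrees
and all numbers of turning points. For monotone couplings the degrees add: the
maximum number of endemic equilibria is $m+n$, or $m+n-1$ when both degrees are
even. The maximum number of coexisting linearly stable equilibria, including the
disease-free one, is $\lceil m/2\rceil+\lceil n/2\rceil$. Couplings with $j$ and
$k$ turning points give at most $m+n+jk$ endemic equilibria, so the product in
the earlier bound comes entirely from turning points. The exact counts extend to
polynomial feedback cascades of any length, and inserting logistic stages does
not raise the maximum number of stable equilibria. The upper bounds follow from
tracking the complex critical points of the individual couplings, and a
fixed-point construction shows that they are attained.
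\end{abstract}

\section{Introduction}

A spreading process that alters its own transmission can settle at more than one
level. In epidemic models, a contact rate that grows with prevalence can sustain
infection below the invasion threshold~\cite{vdDW}. In gene regulation, two
molecules that repress each other can form a switch~\cite{CherryAdler}. In both
cases a signal travels around a loop and is transformed at each step. The number
of stable states determines how many different histories the system can
remember, and it is natural to ask how this number depends on the individual
steps.

Alexandersen and Bassett~\cite{AB} recently studied such a loop as a model of
neurodegenerative disease. Pathology spreads by
susceptible--infected--susceptible (SIS) dynamics and changes neuronal activity
through a coupling $H$. Activity then changes transmission through a coupling
$\Phi$. For homogeneous dynamics on regular graphs, they obtained one constraint
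from the degrees of the couplings and another from their shapes. Polynomials
$\Phi$ and $H$ of degrees $m$ and $n$ give at most $mn+1$ endemic equilibria,
and monotone couplings give multistability only if they act in the same
direction.

These two constraints leave open what happens when both degree and shape are
known. Can two increasing cubics really produce ten endemic equilibria?
Monotonicity is an open condition when the derivatives do not vanish, and it does
not lower the degree of the equilibrium equation. One might therefore expect it
to have little effect on the count.

We show that it changes the count from a product to a sum. Two monotone cubics
produce at most six endemic equilibria, and six do occur. More generally, we find
the exact maximum numbers of endemic equilibria and of stable equilibria of the
homogeneous system, for any number of polynomial feedback stages with prescribed
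degrees and prescribed numbers of monotone pieces. The numbers of monotone
pieces multiply around the loop, whereas the remaining degrees only add.

The upper bound adapts Fatou's classical argument that an attracting fixed point
attracts a critical point~\cite[\S8]{Milnor}. This argument has been used to
improve degree bounds for harmonic polynomials~\cite{KS}, to count nonreal
critical points of real maps~\cite{BEL}, and to study fixed points of composite
polynomials~\cite{BL}. We use it to show that each saddle beyond the first
requires either two turning points of the whole loop or two critical points of a
single stage. For saturating responses, the closest earlier result is the
bistability theorem of Guilberteau, Pouchol and Pouradier Duteil~\cite{GPP}.

Section~\ref{sec:loop} reduces the equilibrium problem to a map of one variable.
Section~\ref{sec:poly} gives the exact counts, and Section~\ref{sec:sat} treats
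saturating responses. We compare the results with earlier work in
Section~\ref{sec:disc}. The longer arguments are in the appendices.

\section{Endemic equilibria as fixed points of the feedback loop}
\label{sec:loop}

We first write the homogeneous model in a form that allows intermediate steps
between pathology and transmission. Its endemic equilibria are the fixed points
of a composition with one factor for each step, and the slope of this composition
controls their stability.

\subsection{Homogeneous dynamics with several feedback stages}

Let $x\in[0,1]$ be the common infection probability on a regular graph of
weighted degree $\rho>0$. Let $\beta>0$ and $\zeta>0$ be the transmission and
clearance rates. For $L\geq2$ and $y_0=x$, we consider
\begin{equation}
\label{eq:system}
\boxed{
\begin{aligned}
\dot x&=x\left[\beta\rho(1-x)g_L(y_{L-1})-\zeta\right],\\
\tau_i\dot y_i&=-y_i+g_i(y_{i-1}),\qquad i=1,\ldots,L-1,
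\end{aligned}}
\end{equation}
with time constants $\tau_i>0$. We call the nonconstant real-analytic functions
$g_1,\ldots,g_L$ the \emph{stages}. The homogeneous model of~\cite{AB} has $L=2$,
$\tau_1=1$, $g_1=H$ and $g_2=\Phi$, with baseline activity absorbed into $\Phi$.
Its normalization $H(0)=0$ can always be arranged by translating $y_1$.

Set $I_0=[0,1]$ and $I_i=g_i(I_{i-1})$. The interval $I_{i-1}$ is the
\emph{working range} of $g_i$. A \emph{lap} of $g_i$ is a maximal subinterval of
its working range on which it is monotone. We write $p_i$ for the number of laps,
so that $g_i$ has $p_i-1$ turning points inside its working range. A stage is
called monotone when $p_i=1$. Throughout, we assume that the steady transmission
multiplier
\[
G=g_L\circ\cdots\circ g_1
\]
is positive on $[0,1]$.

\subsection{The loop map and linear stability}
\label{sec:stability}

An equilibrium is determined by its infection coordinate. There is one
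disease-free equilibrium, and the endemic equilibria correspond to the roots in
$(0,1)$ of
\[
F(x)=(1-x)G(x)-\alpha,\qquad \alpha=\frac{\zeta}{\beta\rho}.
\]
Susceptible depletion can be treated as one further stage,
$g_{L+1}(v)=1-\alpha/v$. This gives the \emph{loop map}
\begin{equation}
\label{eq:loopmap}
\boxed{
f=g_{L+1}\circ g_L\circ\cdots\circ g_1,
\qquad
f(x)-x=\frac{F(x)}{G(x)}.
}
\end{equation}
Endemic equilibria are thus fixed points of $f$. A simple root of $F$ is an
upward crossing when $f'>1$ and a downward crossing when $f'<1$.

We call an equilibrium \emph{stable} if all eigenvalues of the Jacobian of
Eq.~\eqref{eq:system} have negative real parts. The disease-free Jacobian is
triangular, and it is stable exactly when $F(0)<0$. At an endemic equilibrium,
the characteristic equation is
\begin{equation}
\label{eq:char}
(\lambda+b)\prod_{i=1}^{L-1}(1+\tau_i\lambda)=bf'(x),
\qquad b=\beta\rho xG(x)>0.
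\end{equation}
If $f'(x)\geq1$, this equation has a real root $\lambda\geq0$, so only downward
crossings can be stable. We refer to the upward crossings as saddles.

A downward crossing is stable in each of the following three cases. If
$|f'(x)|<1$, we use the fact that the left side of Eq.~\eqref{eq:char} has
modulus at least $b$ when $\operatorname{Re}\lambda\geq0$. If $L=2$, the equation
is a quadratic with positive coefficients. Finally, the crossing is stable when
all $\tau_i$ are sufficiently small. Indeed, roots with
$\operatorname{Re}\lambda\geq0$ satisfy $|\lambda+b|\leq b|f'(x)|$, and any limit
of such roots as the $\tau_i$ tend to zero would equal $b(f'(x)-1)<0$.

\section{Exact counts for polynomial feedback}
\label{sec:poly}

We now suppose that every stage is a polynomial. We state the general count and
specialize it to one activity variable. We then explain what limits the number of
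saddles and how the limit is reached.

\subsection{The contributions of laps and degrees}

Let $d_i$ be the degree of $g_i$, so that $1\leq p_i\leq d_i$. Define
\begin{equation}
\label{eq:R}
\boxed{
P=\prod_i p_i,\qquad
K=\sum_i\left\lfloor\frac{d_i-p_i}{2}\right\rfloor,\qquad
R=\left\lceil\frac P2\right\rceil+K.
}
\end{equation}

\begin{theorem}
\label{thm:main}
Fix $L\geq2$ and integers $1\leq p_i\leq d_i$. Among all
systems~\eqref{eq:system} with $G>0$ on $[0,1]$ in which $g_i$ is a polynomial of
degree $d_i$ with $p_i$ laps, the maximum number of endemic equilibria is
\[
N_{\max}=
\begin{cases}
2R&\text{if every $d_i$ and every $p_i$ is odd},\\
2R+1&\text{otherwise}.
\end{cases}
\]
The maximum number of stable equilibria, including the disease-free equilibrium,
is
\[
S_{\max}=R+1.
\]
A single system attains both maxima. Its time constants can be arbitrary if $L=2$
or if all stages are monotone, and can be any sufficiently small values
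otherwise.
\end{theorem}

For example, monotone stages of degree at most two give $R=1$. A cascade of such
stages has at most three endemic equilibria, however long it is, although $F$ can
have degree $2^L+1$. A cascade of $L$ monotone cubics has $N_{\max}=2L+2$, while
$F$ has degree $3^L+1$.

\subsection{Feedback through one activity variable}

Let $\Phi$ have degree $m$ and $q$ laps, and let $H$ have degree $n$ and $p$
laps. For monotone couplings, Theorem~\ref{thm:main} becomes
\begin{equation}
\label{eq:monotone}
\boxed{
N_{\max}=
\begin{cases}
m+n-1&\text{if $m$ and $n$ are even},\\
m+n&\text{otherwise},
\end{cases}
\qquad
S_{\max}=\left\lceil\frac m2\right\rceil+\left\lceil\frac n2\right\rceil.
}
\end{equation}
For general shapes, removing the floors and ceilings gives
\begin{equation}
\label{eq:interpolation}
m+n+(p-1)(q-1)-2\;\leq\;N_{\max}\;\leq\;m+n+(p-1)(q-1).
\end{equation}
One monotone coupling is therefore enough to make the bound additive. At the
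other extreme, $p=n$ and $q=m$ give $N_{\max}=mn+1$. The bound of~\cite{AB} is
thus attained by couplings that turn as often as their degrees allow.
Table~\ref{tab:counts} lists some values. It also shows that adding turning
points at fixed degree can lower the maximum.

\begin{table}[!htb]
\centering
\begin{tabular}{ccccc}
\hline
Degrees $(m,n)$&Laps $(q,p)$&$mn+1$&$N_{\max}$&$S_{\max}$\\
\hline
$(2,2)$&$(1,1)$&5&3&2\\
$(2,2)$&$(2,2)$&5&5&3\\
$(3,3)$&$(1,1)$&10&6&4\\
$(3,3)$&$(2,2)$&10&5&3\\
$(3,3)$&$(3,3)$&10&10&6\\
$(9,9)$&$(1,1)$&82&18&10\\
\hline
\end{tabular}
\caption{The degree bound of~\cite{AB} and the exact maxima from
Theorem~\ref{thm:main}.}
\label{tab:counts}
\end{table}

An extremal pair of increasing cubics is
\[
H(x)=1+(100x-1)^3,\qquad
\Phi(y)=1+\frac{2+(y-2)^3}{100},\qquad \alpha=1.
\]
The sign of $F$ alternates at the seven points
$100x=0,\tfrac34,\tfrac54,\tfrac74,\tfrac{17}8,3,100$, which gives six endemic
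equilibria.

\subsection{The cost of an additional saddle}

The last stage of the loop map is not a polynomial, so we need a second class of
stages. Let $g:U\to V$ be a homeomorphism between open real intervals, with $U$
containing the working range. We call $g$ a \emph{univalent stage} if $g^{-1}$
extends to an injective holomorphic function on
\[
\C_V=(\C\setminus\R)\cup V.
\]
This is the condition behind the Epstein class in one-dimensional
dynamics~\cite{dMvS}. We extend $g$ to $g^{-1}(\C_V)$ as the inverse of this
function. In Eq.~\eqref{eq:R}, a univalent stage is assigned $d_i=p_i=1$. The
stage $g_{L+1}$ is univalent, with $U=(0,\infty)$ and inverse
$w\mapsto\alpha/(1-w)$, so including it does not change $R$.

In the next two statements, $I_0$ is any nondegenerate compact interval, and
$f=g_M\circ\cdots\circ g_1$ is any composition of polynomial and univalent
stages. Working ranges and laps are defined from $I_0$ as before.

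A \emph{spare point} of a polynomial stage $g_i$ is a zero of $g_i'$ that either
lies in the open upper half-plane or is real and of even multiplicity. Each spare
point accounts for at least two of the $d_i-1$ zeros of $g_i'$, counting
conjugates and multiplicities. None of these zeros is a turning point. Hence
$g_i$ has at most $\lfloor(d_i-p_i)/2\rfloor$ spare points, and the stages have
at most $K$ in total. We say that a fixed point $c$ of $f$ \emph{captures} a
spare point $w$ of $g_i$ if the $f$-orbit of $g_M\circ\cdots\circ g_i(w)$ is
defined for all time and converges to $c$. A spare point of a given stage is
captured by at most one fixed point.

\begin{lemma}
\label{lem:capture}
Let $s<c<s'$ be fixed points of $f$ in $I_0$. If $f$ is increasing on $[s,s']$
and $f'(c)<1$, then $c$ captures a spare point of some stage.
\end{lemma}

The proof is given in Appendix~\ref{app:capture}. The lemma concerns the critical
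points of the separate stages, whose number is additive in the degrees. This is
what removes the product from the bound.

\begin{proposition}
\label{prop:saddles}
Suppose that $f'\neq1$ at every fixed point of $f$ in $I_0$. Then at most $R$ of
these fixed points have $f'>1$.
\end{proposition}

\begin{proof}
Let $s_1<\cdots<s_r$ be the fixed points with $f'>1$. Each of the $r-1$ intervals
$(s_j,s_{j+1})$ contains a fixed point with $f'<1$.

The number of laps of a composition is at most the product of the numbers of
laps, so $f$ has at most $P-1$ turning points inside $I_0$. Since $f'>0$ at $s_j$
and $s_{j+1}$, an interval $(s_j,s_{j+1})$ that contains a turning point contains
at least two. There are therefore at most $\lfloor(P-1)/2\rfloor$ such intervals.

On each remaining interval $f$ is increasing, and by Lemma~\ref{lem:capture} the
fixed point inside it captures a spare point. There are at most $K$ such
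intervals. Consequently,
\begin{equation}
\label{eq:count}
r-1\leq\left\lfloor\frac{P-1}2\right\rfloor+K=R-1.\qedhere
\end{equation}
\end{proof}

Simple crossings alternate in direction, so at most $R$ saddles leave room for at
most $2R+1$ endemic equilibria and $R+1$ stable equilibria.
Appendix~\ref{app:upper} gives the details, including degenerate equilibria and
the loss of one equilibrium when all $d_i$ and $p_i$ are odd.

\subsection{Couplings that attain the bounds}
\label{sec:attain}

The preceding proof suggests how to reach equality. Every lap of every stage
should cover all laps of the next stage, and every spare point should serve a
different fixed point. Both requirements can be met at once.

\begin{lemma}
\label{lem:realize}
For any integers $1\leq p_i\leq d_i$, there are real polynomials
$u_1,\ldots,u_L$ of degrees $d_1,\ldots,d_L$ with the following properties.
\begin{enumerate}
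\item[(i)] Each $u_i$ has $p_i$ laps on $[0,1]$ and maps each of them onto
$[0,1]$. Moreover, $u_i(1)=1$ and $u_i$ is increasing on $[1,\infty)$.
\item[(ii)] If $d_i-p_i$ is odd, then $u_i'(0)=0$.
\item[(iii)] The composition $u=u_L\circ\cdots\circ u_1$ has $K$ distinct fixed
points with $u'=0$ in the interior of its last lap on $[0,1]$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:realize} is of the same kind as the known realization theorems for
polynomials with finite critical orbits~\cite{MT,Poirier}.
Appendix~\ref{app:lower} proves it directly from Brouwer's theorem. It then
places these polynomials at low prevalence, where susceptible depletion is nearly
linear, to obtain the extremal systems.

When all stages are monotone, the stable states obtained in this way are also
stable against inhomogeneous perturbations. To see this, give each node its own
copy of the cascade, and let node $j$ transmit to node $i$ with weight
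$W_{ij}\geq0$, where $W\mathbf 1=\rho\mathbf 1$. Each eigenvalue of $W$ has the
form $\mu\rho$ with $|\mu|\leq1$. At a homogeneous endemic equilibrium, it
contributes the characteristic equation
\[
\lambda+b+\zeta=\mu\left(\zeta+\frac{bf'(x)}{\prod_i(1+\tau_i\lambda)}\right).
\]
For $0\leq f'(x)<1$, comparing moduli excludes $\operatorname{Re}\lambda\geq0$.
At the disease-free state, the infection eigenvalues are
$\mu\beta\rho G(0)-\zeta$, and these have negative real parts when $F(0)<0$. In
particular, monotone couplings can produce
$\lceil m/2\rceil+\lceil n/2\rceil$ stable states of the full mean-field network
equations on every regular graph.

\section{Multistability with saturating responses}
\label{sec:sat}

Biological responses often level off at large inputs. We next show that the
standard saturating functions do not raise the maximum number of stable
equilibria. We then give a neuronal response for which the corresponding bound on
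endemic equilibria fails.

\subsection{Loops with logistic and Hill stages}

The map $v\mapsto v/(1-v)$ sends $\C_{(0,1)}$ injectively into
$\C\setminus(-\infty,0]$. On that domain, the principal logarithm and the
principal powers with exponent $1/h$, $h\geq1$, are injective. Hence the logistic
function $1/(1+e^{-y})$ is a univalent stage. So is the Hill function
$y^h/(1+y^h)$ with $h\geq1$, on positive inputs. Invertible affine changes of
input and output preserve this property.

\begin{theorem}
\label{thm:sigmoid}
Suppose that each stage of Eq.~\eqref{eq:system} is polynomial or univalent and
that $G>0$ on $[0,1]$. Compute $R$ with $d_i=p_i=1$ for the univalent stages.
Then there are at most $2R+1$ endemic equilibria and at most $R+1$ stable
equilibria. For any prescribed degrees, lap numbers and positions of the
polynomial stages, the bound $R+1$ is attained with all other stages logistic.
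\end{theorem}

Appendices~\ref{app:upper} and~\ref{app:lower} prove this together with
Theorem~\ref{thm:main}. Two logistic couplings have $R=1$, so the bistability
found numerically for them in~\cite{AB} cannot be exceeded by any choice of
gains, slopes or midpoints. This special case also follows from the Schwarzian
derivative argument of~\cite{GPP}. A logistic $\Phi$ combined with a polynomial
$H$ of degree $n$, of any shape, gives at most $\lceil n/2\rceil+1$ stable
equilibria.

\subsection{Additional equilibria in quadratic integrate-and-fire populations}
\label{sec:qif}

The homogeneous quadratic integrate-and-fire (QIF) model of~\cite{AB} places a
firing-rate response between the two logistic couplings. When the net synaptic
gain is zero, its unique stationary rate satisfies
\[
r_*(x)^2=\frac{I+\sqrt{I^2+\Delta^2}}{2\pi^2},\qquad I=\bar\eta+H(x),
\]
where $\bar\eta$ and $\Delta$ are the center and half-width of the excitability
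distribution. Endemic equilibria solve $Q(x)=\alpha$, where
$Q(x)=(1-x)\Phi(r_*(x))$. This model can have five endemic equilibria, as we now
show.

Take an increasing logistic $H$, set $\bar\eta=-H(1/4)$, and first let
$\Delta=0$. Choose an increasing logistic $\Phi$ that is close to $1$ on
$[0,r_*(1/2)]$ and close to $5$ at $r_*(3/4)$. At
$x=0,\frac14,\frac12,\frac34,1$, the values of $Q$ are then close to
$1,\frac34,\frac12,\frac54,0$. The square root gives $Q$ an infinite positive
right derivative at $1/4$, so $Q(x_1)>Q(1/4)$ for some $x_1\in(1/4,1/2)$. For
$\alpha$ slightly above $Q(1/4)$, the sign of $Q-\alpha$ alternates at
$0,\frac14,x_1,\frac12,\frac34,1$. These signs persist for small $\Delta>0$ and
give at least five roots. Thus, the univalence assumption in
Theorem~\ref{thm:sigmoid} cannot be replaced by monotonicity.

\section{Discussion}
\label{sec:disc}

We have determined how many equilibria, and how many stable ones, polynomial
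activity feedback can create in homogeneous SIS dynamics. A turning point of one
stage can be reused on every lap of the others. Any other critical point supports
at most one stable state between saddles. This difference explains why the lap
numbers multiply while the remaining degrees add.

\subsection{Other bounds on fixed points and biological switches}

Coelho and Kalantari~\cite{CK} proved that a single polynomial of degree $d$ has
at most $\lceil d/2\rceil$ attracting fixed points on a line. For a composition,
this is still a product bound. Bergweiler and Liu~\cite{BL} combine Fatou's
theorem with the fact that composite polynomials have few critical values.
Applied to the loop map with monotone couplings, that idea already gives at most
$m+n-1$ stable endemic equilibria, about twice the true maximum. It does not
count stable equilibria with $f'<-1$, which repel under iteration of $f$. The
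contribution here is the exact count for every combination of degrees and laps.
The overall strategy parallels the one for harmonic polynomials, where Khavinson
and \'Swi\k{a}tek~\cite{KS} obtained an upper bound from critical points and
Geyer~\cite{Geyer} proved it sharp by prescribing critical orbits.

For biochemical circuits, Sturm's theorem can count the equilibria of a given
low-degree model~\cite{SG}. Guilberteau, Pouchol and Pouradier Duteil~\cite{GPP}
proved at most bistability for monotone loops in which $|g_i'|^{-1/2}$ is
strictly convex, a form of the negative Schwarzian condition.
Proposition~\ref{prop:saddles} gives bounds for polynomial stages that violate
this condition or are not monotone. It does not use the SIS structure, so it also
applies to the nondegenerate equilibria of cyclic systems
$\dot y_i=-y_i+g_i(y_{i-1})$ with polynomial or univalent stages.

\subsection{Consequences for models of neurodegeneration}

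Alexandersen and Bassett~\cite{AB} suggest an inverted-U, quadratic effect of
amyloid-$\beta$ on activity. If transmission responds to activity through a
linear, monotone quadratic or logistic function, then $R=1$. The homogeneous
model then has at most two stable equilibria at any parameter value. This remains
true when further stages of these three kinds are inserted. Three coexisting
stable pathology levels would therefore point to an additional ingredient, such
as a higher-degree response, a second turning stage, spatial heterogeneity, or
the firing threshold of Section~\ref{sec:qif}.

\subsection{Scope and open questions}

The upper bounds concern homogeneous equilibria of the mean-field equations. They
do not count inhomogeneous network states, metastable states of the stochastic
process, or periodic orbits of longer cascades. The extremal examples crowd most
equilibria at low prevalence, and we make no claim that they are biologically
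typical. Our counts also apply to one value of $\beta$ at a time. It remains open
whether monotone couplings obey an additive bound on the total number of folds
met as $\beta$ varies. We have also not determined the exact maximum for the QIF
model.

\clearpage
\appendix

\section{Capture of a spare point}
\label{app:capture}

We prove Lemma~\ref{lem:capture}. We use Koebe's one-quarter theorem: if $h$ is
injective and holomorphic on the disc of radius $\delta$ about $c$, then its
image contains the disc of radius $\delta|h'(c)|/4$ about $h(c)$.

Set $J_0=(s,s')$, $c_0=c$, $J_i=g_i(J_{i-1})$ and $c_i=g_i(c_{i-1})$. Since $f$
is injective on $[s,s']$, each $g_i$ maps the open interval $J_{i-1}$
homeomorphically onto $J_i$, and maps endpoints to endpoints. Every zero of
$g_i'$ in $J_{i-1}$ therefore has even multiplicity and is a spare point. Because
$J_M=J_0$ and $c_M=c_0$, we may extend $g_i$, $J_i$ and $c_i$ periodically to all
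integer indices.

If $f'(c)=0$, then $g_i'(c_{i-1})=0$ for some $i$. Univalent stages have no
critical points, so $g_i$ is a polynomial and $c$ captures its spare point
$c_{i-1}$. We may therefore assume that $0<f'(c)<1$. Choose an open disc $D$ of
radius $\delta$ about $c$ such that $D\cap\R\subset J_0$, the map $f$ is
holomorphic on $D$, and $|f(z)-c|\leq\theta|z-c|$ on $D$ for some $\theta<1$.
Every orbit that enters $D$ converges to $c$.

Suppose that $c$ captures no spare point. Starting from $h_0(z)=z$, we construct
injective holomorphic maps $h_j:D\to\C$ for $j=0,-1,-2,\ldots$ such that
\begin{equation}
\label{eq:branches}
g_j\circ h_{j-1}=h_j,\qquad h_j(c)=c_j,\qquad h_j(D\cap\R)\subset J_j.
\end{equation}
Any such map satisfies $h_j(\bar z)=\overline{h_j(z)}$. By injectivity, $h_j(z)$
is real only when $z$ is real. In particular,
\begin{equation}
\label{eq:slit}
h_j(D)\subset(\C\setminus\R)\cup J_j.
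\end{equation}
Assume that $h_j$ has been constructed.

\paragraph{Pullback through a univalent stage.}
If $g_j:U\to V$ is univalent, then $J_j\subset V$. By Eq.~\eqref{eq:slit}, the map
$h_{j-1}=g_j^{-1}\circ h_j$ is defined on $D$, and it has the required
properties.

\paragraph{Pullback through a polynomial stage.}
Since $f'(c)\neq0$, we have $g_j'(c_{j-1})\neq0$. There is thus a holomorphic germ
$h$ at $c$, with real Taylor coefficients, such that $h(c)=c_{j-1}$ and
$g_j\circ h=h_j$. Let $t$ be the smaller of $\delta$ and its radius of
convergence, and let $D_t$ be the disc of radius $t$ about $c$. The identity
$g_j\circ h=h_j$ holds on $D_t$ and shows that $h$ is injective there. On
$D_t\cap\R$, the function $h$ is real. It cannot reach an endpoint of $J_{j-1}$,
because $h_j$ would then reach an endpoint of $J_j$. Hence
$h(D_t\cap\R)\subset J_{j-1}$. It remains to show that $t=\delta$.

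Suppose that $t<\delta$. The circle of convergence then contains a point $\omega$
across which $h$ cannot be continued. The function $h$ is bounded on $D_t$,
because $h_j$ is bounded there and $g_j$ is a nonconstant polynomial. Its cluster
set at $\omega$ is connected and lies in the finite set $g_j^{-1}(h_j(\omega))$.
Thus $h(z)$ has a limit $w$ as $z\to\omega$ in $D_t$, and
$g_j(w)=h_j(\omega)$. We must have $g_j'(w)=0$, since otherwise the local inverse
of $g_j$ at $w$ would continue $h$ across $\omega$.

If $\omega$ is real, then $w$ lies in the closure of $J_{j-1}$ and
$g_j(w)\in J_j$. Hence $w\in J_{j-1}$, and $w$ is a spare point. If $\omega$ is
not real, then $h_j(\omega)$ is not real, so neither is $w$. After conjugating
both points if necessary, $w$ is again a spare point. In either case, the stages
$g_j,g_{j+1},\ldots,g_0$ carry $w$ successively to
\[
h_j(\omega),\ h_{j+1}(\omega),\ \ldots,\ h_0(\omega)=\omega\in D.
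\]
Then $c$ captures $w$, contrary to our assumption. Therefore $t=\delta$, and we
set $h_{j-1}=h$.

\paragraph{Conclusion.}
For each $k\geq1$, the injective map $h_{-kM}$ fixes $c$ and has derivative
$f'(c)^{-k}$ there. By Eq.~\eqref{eq:slit}, its image omits $s$. Koebe's theorem
gives $\delta f'(c)^{-k}/4\leq c-s$ for all $k$, which is impossible because
$f'(c)<1$. This proves the lemma.\qed

\section{Upper bounds on endemic and stable equilibria}
\label{app:upper}

We prove the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:sigmoid}.

\subsection{Reduction to simple roots}

The function $Q(x)=(1-x)G(x)$ is analytic near $[0,1]$, and it is nonconstant
because $Q(0)>0=Q(1)$. For all but finitely many $\alpha$, the roots of
$F=Q-\alpha$ in $[0,1]$ are therefore simple and $F(0)\neq0$. We call these
values of $\alpha$ generic.

It suffices to treat generic values. Stable equilibria persist and remain stable
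under a small change of $\alpha$. For the endemic count, suppose that the roots
in $(0,1)$ consist of $n_0$ sign changes, $n_+$ local minima and $n_-$ local
maxima of $F$. Moving $\alpha$ slightly in the appropriate direction gives at
least $n_0+2\max(n_+,n_-)\geq n_0+n_++n_-$ roots.

For generic $\alpha$, Proposition~\ref{prop:saddles} applies to the loop map, so
$F$ has $r\leq R$ upward crossings. Recall that $F(1)<0$. If $F(0)<0$, there are
$r$ downward crossings and the disease-free state is stable. If $F(0)>0$, there
are $r+1$ downward crossings and the disease-free state is unstable. In both
cases there are at most $2R+1$ endemic equilibria and at most $R+1$ stable
equilibria.

\subsection{Odd degrees and odd lap numbers}

Let all stages be polynomials, with every $d_i$ and $p_i$ odd. Suppose that some
generic $\alpha$ gives $2R+1$ endemic equilibria. Then $F(0)>0$ and $r=R$, so
equality holds in Eq.~\eqref{eq:count}. This has two consequences.

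First, $g_i$ has exactly $(d_i-p_i)/2$ spare points. Together with its $p_i-1$
turning points in the working range, they account for all $d_i-1$ zeros of
$g_i'$. Hence $g_i$ has exactly $p_i$ laps on the whole real line, and $G$ has at
most $P-1$ real turning points. Second, $f$ has $P-1$ turning points in
$(s_1,s_R)$, and these are also turning points of $G$.

It follows that the polynomial $G$ is increasing on $(-\infty,s_1]$. It therefore
has a zero $x_*<0$ and is positive on $(x_*,1]$. Since $F(x_*)=-\alpha$, we can
choose $x_0\in(x_*,0)$ with $F(x_0)<0<F(0)$. After a further small change of
$\alpha$, all roots of $F$ in $[x_0,1]$ are simple, and at least $R+1$ of them are
upward crossings. Taking $I_0=[x_0,1]$ enlarges the working ranges but does not
change any $p_i$. This contradicts Proposition~\ref{prop:saddles}, so there are
at most $2R$ endemic equilibria.\qed

\section{Construction of extremal couplings}
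\label{app:lower}

\subsection{Polynomials with prescribed critical orbits}

We prove Lemma~\ref{lem:realize}. Write $d_i-p_i=2k_i+e_i$ with
$e_i\in\{0,1\}$, and partition $\{1,\ldots,K\}$ into sets $A_i$ of sizes $k_i$.
Stage indices are taken modulo $L$.

\paragraph{Marks and targets.}
For each $i$, take a copy of $[0,1]$ with marked points
\[
0=t^i_0\leq t^i_1\leq\cdots\leq t^i_{p_i-1}
\leq c^i_1\leq\cdots\leq c^i_K\leq t^i_{p_i}=1.
\]
Consecutive marks bound $p_i+K$ labeled gaps $E$. Their lengths $\gamma_E$ range
over a closed simplex $\Sigma_i$. The \emph{target} of $t^i_j$ is $1$ if $p_i-j$
is even and $0$ if it is odd. The target of $c^i_r$ is $c^{i+1}_r$. Let $\ell_E$
be the distance between the targets of the two endpoints of $E$. For the gaps of
stage $i$, these distances sum to $p_i$.

Define the monic polynomial
\[
\pi_i(z)=z^{e_i}\prod_{j=1}^{p_i-1}(z-t^i_j)\prod_{r\in A_i}(z-c^i_r)^2,
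\]
which has degree $d_i-1$. For a gap $E$ of stage $i$, put
$a_E=\int_E|\pi_i(z)|\,dz$. This is a continuous function of the marks, and it
vanishes exactly when $\gamma_E=0$. Every linear factor of $\pi_i$ has modulus at
most one on $[0,1]$, so
\begin{equation}
\label{eq:gapbounds}
a_E\leq\gamma_E,\qquad\text{and}\qquad
a_E\leq\gamma_E^2\quad\text{if an endpoint of $E$ is a zero of $\pi_i$}.
\end{equation}
We seek distinct marks for which $a_E/\ell_E$ is constant within each stage.

\paragraph{A regularized problem.}
Fix $0<\eta\leq1$. Set $\phi_E=a_E/(\ell_E+\eta)$, and let $\sigma_i>0$ be the
largest value of $\phi_E$ among the gaps of stage $i$. As in Nash's use of
Brouwer's theorem~\cite{Nash}, consider the continuous map of
$\Sigma_1\times\cdots\times\Sigma_L$ to itself given by
\[
\gamma_E\longmapsto\frac{\gamma_E+\sigma_i-\phi_E}{1+T_i},
\qquad
T_i=\sum_{E\text{ in stage }i}(\sigma_i-\phi_E).
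\]
It has a fixed point, at which $\gamma_ET_i=\sigma_i-\phi_E$ for every gap. A gap
with $\phi_E=\sigma_i$ has $\gamma_E>0$, so $T_i=0$. Hence
\begin{equation}
\label{eq:balance}
a_E=\sigma_i(\ell_E+\eta)\qquad\text{for every gap $E$ of stage $i$},
\end{equation}
and all gaps have positive length.

\paragraph{Uniform lower bounds on the gaps.}
Summing Eq.~\eqref{eq:balance} gives
\[
\sigma_i=\frac{\int_0^1|\pi_i(z)|\,dz}{p_i+\eta(p_i+K)}.
\]
By compactness of the set of marks, $\sigma_*\leq\sigma_i\leq1$ for some
$\sigma_*>0$ independent of $i$ and $\eta$. Thus $\sigma_*\ell_E\leq a_E$. By
Eq.~\eqref{eq:gapbounds}, every gap with $\ell_E=1$ has length at least
$\sigma_*$. This covers all gaps if $K=0$, and all gaps to the left of
$t^i_{p_i-1}$ in general.

Suppose that $K\geq1$. Let $\gamma^i_0,\ldots,\gamma^i_K$ be the lengths of the
remaining gaps of stage $i$, from left to right. The target interval of the $r$th
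such gap contains the $r$th such gap of stage $i+1$. Therefore
\[
\sigma_*\gamma^{i+1}_r\leq\gamma^i_r\qquad\text{for all $i$ and $r$}.
\]
For fixed $r$, these gaps all have an endpoint $c^i_{r'}$ with the same label
$r'$. For the stage $j$ with $r'\in A_j$, Eq.~\eqref{eq:gapbounds} gives the
stronger inequality $\sigma_*\gamma^{j+1}_r\leq(\gamma^j_r)^2$. Going once around
the loop yields
\[
\sigma_*^L\gamma^j_r\leq(\gamma^j_r)^2.
\]
Since $\gamma^j_r>0$, we obtain $\gamma^j_r\geq\sigma_*^L$, and then
$\gamma^i_r\geq\sigma_*^{2L}$ for every $i$.

\paragraph{Passage to the limit.}
Let $\eta\to0$ along a sequence on which the marks and the $\sigma_i$ converge.
The limiting marks of each stage are distinct and satisfy $a_E=\sigma_i\ell_E$.
Define
\[
u_i(z)=1-\frac1{\sigma_i}\int_z^1\pi_i(v)\,dv.
\]
This polynomial has degree $d_i$. On $(0,\infty)$, its derivative changes sign
exactly at $t^i_1,\ldots,t^i_{p_i-1}$ and is nonnegative to the right of
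$t^i_{p_i-1}$. Its variation over each gap is $\ell_E$. Working leftward from
$u_i(1)=1$, we find that $u_i$ sends every mark to its target. This proves (i),
and the factor $z^{e_i}$ gives (ii).

Each $c^1_r$ is fixed by $u$. Its successive images $c^i_r$ lie in the interiors
of the last laps of the stages, so it lies in the interior of the last lap of
$u$. Finally, $u'(c^1_r)=0$ because $u_i'(c^i_r)=0$ when $r\in A_i$. This proves
(iii).\qed

\subsection{Embedding in the spreading model}

By Lemma~\ref{lem:realize}, the composition $u$ has $P$ laps on $[0,1]$, each
mapped onto $[0,1]$. At their endpoints $0=z_0<\cdots<z_P=1$, it takes the values
$0$ and $1$ alternately, ending with $u(1)=1$. Near each of the $K$ fixed points
in (iii), the function $u(z)-z$ is positive on the left and negative on the
right. We take as test points the $z_j$, together with one nearby point on each
side of each of these fixed points. There are two cases.

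\paragraph{Either $P$ is even, or all $d_i$ and $p_i$ are odd.}
Let $B(v)=(1+2\eta)v-\eta$. For small $\eta>0$, the function $B(u(z))-z$ has
strictly alternating signs at the $P+2K+1$ test points and is positive at $z=1$.
In this case $P+2K+1=N_{\max}$.

\paragraph{All $p_i$ are odd and some $d_i$ is even.}
Every $u_i$ now fixes $0$, and (ii) gives $u'(0)=0$. Add a small positive test
point, to the left of all other positive ones, at which $u(z)<z$. Let
$B(v)=v+\eta$. For small $\eta>0$, the function $B(u(z))-z$ has strictly
alternating signs at the $P+2K+2$ test points and is positive at $z=1$. In this
case $P+2K+2=N_{\max}$.

\medskip
In both cases, fix such an $\eta$ and define, for small $\varepsilon>0$,
\[
g_1(x)=u_1(x/\varepsilon),\qquad
g_i=u_i\quad(1<i<L),\qquad
g_L=1+\varepsilon\,B\circ u_L.
\]
By (i), each $u_i$ is used on an interval $[0,b_i]$ with $b_i\geq1$, on which it
is nonnegative and has exactly $p_i$ laps. The stages therefore have the
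prescribed degrees and lap numbers, and $G\geq1-\varepsilon\eta>0$ on $[0,1]$.
For $\alpha=1$,
\[
F(\varepsilon z)=\varepsilon\bigl[B(u(z))-z\bigr]-\varepsilon^2zB(u(z)).
\]
For small $\varepsilon$, the sign of $F$ thus alternates at the $N_{\max}$
rescaled test points and is positive at the last one, $x=\varepsilon$. Since
$F(1)<0$, there are at least $N_{\max}$ roots in $(0,1)$.

These signs persist at a nearby generic value of $\alpha$. By
Appendix~\ref{app:upper}, there are then exactly $N_{\max}$ roots, all simple,
and $R$ of them are upward crossings. The downward crossings, together with the
disease-free state when $F(0)<0$, give $R+1$ equilibria. By
Section~\ref{sec:stability}, these are stable if $L=2$ or if the time constants
are small. If every $p_i=1$, then all stages are increasing. The downward
crossings then have $0\leq f'<1$ and are stable for all time constants. This
completes the proof of Theorem~\ref{thm:main}.

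For Theorem~\ref{thm:sigmoid}, carry out the same construction with $d_i=p_i=1$
at the positions of the logistic stages. The corresponding $u_i$ are the
identity. After fixing $\eta$, replace each of them by
$\tanh(\kappa z)/\tanh\kappa$. Up to affine changes, this is an increasing
logistic function. It fixes $0$ and $1$ and tends to the identity uniformly on
$[0,1]$ as $\kappa\to0$. The lap numbers and the positivity of $G$ are therefore
unchanged, and for small $\kappa$ so are the signs at the test points. The
resulting system has $R$ upward crossings and, for small time constants, $R+1$
stable equilibria.\qed

\end{document}
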